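\documentclass[11pt]{article}
\usepackage{natbib,fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{alg}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reff}{\mathrm{ref}}
\newcommand{\train}{\mathrm{train}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\lone}{{\mathcal L_1}}
\newcommand{\tfxn}{\mathbf{\Phi}_{\mathbf{xn}}}
\newcommand{\tfun}{\mathbf{\Phi}_{\mathbf{un}}}

\title{Minimax Optimal Perception-Based Control by Self-Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for a controller with a learned sensor model depend on the worst-case error of that model.
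For a known linear system whose $p$-dimensional output is seen through an unknown bi-Lipschitz map, Dean and Recht bound this error, and the resulting suboptimality, at the rate $T^{-1/(p+4)}$ using $T$ resets and noisy labels.
We determine the minimax uniform error in the same model.
It is of order $T^{-1/p}$, plus a noise term of order $T^{-1/2}$ exactly when the dynamics have an eigenvalue equal to one.
Our method uses one trajectory of length $T$, and in the absence of that eigenvalue it needs no labels, even for unstable systems.
Certainty equivalent waypoint tracking inherits this rate, and in the worst case no learned policy does better.
\end{abstract}

\section{Introduction}

One way to use a camera for feedback is to learn a map from images to positions and pass its predictions to a linear controller.
A single bad prediction can push the system out of the region where the map was trained, so the map must be uniformly accurate.
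\citet{dean2020} showed how to learn such a map by kernel regression on labels from a second, noisy sensor.
Their guarantee for accuracy $\eps$ requires on the order of $\eps^{-(p+4)}$ episodes, where $p$ is the dimension of the position.
They asked whether the sampling burden can be reduced, whether the second sensor can be removed, and whether the dynamics can be put to better use.

In this work, we answer these three questions.
Known dynamics determine every position on a trajectory from the initial state, and two similar images constrain that state.
We use these constraints to build a sequence of local perception maps, each twice as accurate as the last and each used in feedback to collect data for the next.
After logarithmically many stages, the system can be placed on a grid with negligible error, up to a common translation.
About $\eps^{-p}$ images then suffice.
Labels are needed only to find the translation, which can be nonzero only if the system has an integrator.
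We finish with matching lower bounds.

\subsection{Problem Setting}

We work in the model of \citet{dean2020}.
Throughout, $\|\cdot\|$ is the $\ell_\infty$ norm or its induced matrix norm, and $\Ball(r)=\{y\in\R^p:\|y\|\le r\}$.
The system is
\begin{equation}\label{eq:system}
x_{k+1}=Ax_k+Bu_k,\qquad z_k=g(Cx_k),\qquad \|x_0\|\le\sigma_0,
\end{equation}
with state $x_k\in\R^n$, \emph{position} $Cx_k\in\R^p$, and observation $z_k\in\R^q$.
The pair $(A,B)$ is controllable and $(A,C)$ is observable.
The matrix $C$ has rank $p$, as is needed for any scheme that samples all of $\Ball(r)$.
The unknown map $g$ has a left inverse $h$, the \emph{perception map}, and for a metric $\rho$ on $\R^q$,
\begin{equation}\label{eq:bilip}
L_h^{-1}\|y-y'\|\le\rho(g(y),g(y'))\le L_g\|y-y'\|\qquad\text{for all } y,y'.
\end{equation}
We write $L=L_gL_h\ge1$.
During training, the learner may also receive labels
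\[
y_k^\train=Cx_k+\eta_k,
\]
where the $\eta_k$ are independent and zero mean with $\|\eta_k\|\le\sigma_\eta$.
The learner knows $A,B,C,\rho$ and the bounds $L_g,L_h,\sigma_0,\sigma_\eta$, but neither $g$ nor $x_0$.

We measure a learned map by its uniform error
\[
\err_r(\widehat h)=\sup_{y\in\Ball(r)}\|\widehat h(g(y))-y\|,
\]
and a causal policy $u_k=\pi(z_{0:k},x^\reff_{0:k})$ by its tracking cost over a class $\mathcal R$ of references,
\[
c(\pi)=\sup_{x^\reff\in\mathcal R,\ \|x_0\|\le\sigma_0}\ \sup_{k\ge0}
\left\|\begin{bmatrix}Q^{1/2}(x_k-x_k^\reff)\\ R^{1/2}u_k\end{bmatrix}\right\|.
\]
The role of the labels is determined by the subspace of unforced equilibria. Define
\[
\V=\ker(A-I),\qquad \chi=1\ \text{ if }\V\ne\{0\},\qquad \chi=0\ \text{ otherwise}.
\]

\begin{result}[Informal]
After one training trajectory of length $T$, the certainty equivalent controller $\widehat\pi$ satisfies
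\[
c(\widehat\pi)-c(\pi_\star)\lesssim S_\star\Big(Lr_\star T^{-1/p}+\chi\,\sigma_\eta T^{-1/2}\Big),
\]
where $\pi_\star$ is the same linear controller with perfect perception, $r_\star$ is its radius of operation, and $S_\star$ is its sensitivity to measurement error.
For every $(A,B,C)$ and $L\ge2$, the expression in parentheses is the minimax uniform perception error, up to factors depending only on $n$ and the confidence level.
It can be achieved without labels if and only if $\chi=0$.
\end{result}

The planar vehicle model in the experiments of \citet{dean2020} has $p=2$ and $\chi=1$.
For it, the sample complexity falls from $\eps^{-6}$ to $\eps^{-2}$.
Our $T$ counts time steps, while theirs counts episodes of $n$ steps.

\subsection{Related Work}

The closest results are Theorem~1 and Corollary~1 of \citet{dean2020}, which give the rate $T^{-1/(p+4)}\sqrt{\log T}$.
We know of no faster rate, and no lower bound, for their problem.
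We use their reduction from control to uniform perception error, and their device of steering to uniformly random targets.
Related papers design robust or safe controllers around a perception error bound \citep{dean2019,dean2020cbf,leeman2026}.

The statistical benchmark is the sup-norm rate $(\log T/T)^{1/(p+2)}$, which is optimal for Lipschitz regression with noisy labels \citep{stone1982}.
Our rate is polynomially faster for every $p$, because the dynamics carry information that regression ignores.
The exponent $1/p$ is familiar from recovering functions from \emph{exact} values \citep{novak1988,bauer2017}.
In our problem the exact positions are never observed.

Decoders for latent linear systems can also be learned without state labels by predicting inputs from observations.
\citet{mhammedi2020} do so for quadratic control with Gaussian noise and a given class of decoders of the full state, and \citet{frandsen2020} give finite sample guarantees for a hidden linear subspace.
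These works allow unknown dynamics, but do not give uniform minimax rates for nonparametric maps.

Our method draws on several established ideas.
Correcting a trajectory by matching revisited places is loop closure in robotic mapping \citep{lu1997}.
Shrinking the range and the error of a sensor together is the zooming strategy of \citet{brockett2000}, where the sensor is a known quantizer; we must learn it again at every scale.
Our coverage lemma is an $\eps$-net argument in the style of \citet{haussler1987}.
The lower bounds use the standard hidden-bump and two-point methods \citep{novak1988,tsybakov2009}.

\section{Uniform Convergence by Self-Calibration}

This section describes the learning method and bounds its uniform error.
The proofs are in Appendix~\ref{app:proofs}.
A scalar example shows how observations can replace labels.

\begin{example}
Let $x_{k+1}=ax_k+u_k$ and $z_k=g(x_k)$.
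If $z_1=z_0$, then $x_1=x_0$, and so $(1-a)x_0=u_0$.
For $a\ne1$, the repeated observation reveals the state whatever $g$ may be.
For $a=1$, it does not: translating $x_0$ and $g$ together changes no observation.
\end{example}

In general, repeats are only approximate, and they must be produced while an unknown state error is being amplified by $A$.
We therefore alternate between measuring the state near an equilibrium and making short excursions from it.

\subsection{Sampling without Resets}

Let $\Ob=[C;CA;\dots;CA^{n-1}]$, so that $\Ob^\dagger\Ob=I$.
Fix a constant $M\ge1$, depending only on $(A,C)$, such that
\begin{align}
\|CA^k\Ob^\dagger\|&\le M &&\text{for }0\le k\le4n,\label{eq:M1}\\
\min_{v\in\V}\|\mu+Cv\|&\le M\max_{0\le k\le n}\|CA^kd-\mu\| &&\text{for all }d\in\R^n,\ \mu\in\R^p.\label{eq:M2}
\end{align}
The second inequality says that a nearly constant free response is close to the position of an equilibrium.
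To see that $M$ exists, suppose the maximum in \eqref{eq:M2} vanishes.
Then $\Ob(A-I)d=0$, so $d\in\V$ and $\mu=Cd$, and the minimum vanishes too.
Both expressions are seminorms in $(d,\mu)$ on a finite-dimensional space, so the inequality follows.

All of our data are collected in consecutive \emph{cycles} of $3n$ steps.
A cycle starting at time $t$ uses a target $y^\reff\in\R^p$ and approximate position \emph{readings} $\widetilde y_k$, whose source we specify later.
\begin{enumerate}
\item \emph{Look.} Apply zero input for $n$ steps and set $\widehat x_t=\Ob^\dagger[\widetilde y_t;\dots;\widetilde y_{t+n-1}]$. Propagate this estimate through the cycle by $\widehat x_{k+1}=A\widehat x_k+Bu_k$.
\item \emph{Go.} Apply the $n$ minimum energy inputs that give $\widehat x_{t+2n}=C^\dagger y^\reff$. Call $z_{t+2n}$ the \emph{key frame}.
\item \emph{Return.} Apply the $n$ minimum energy inputs that give $\widehat x_{t+3n}=0$.
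\end{enumerate}
For $v\in\V$, call the cycle \emph{$(\eps,v)$-accurate} if $\|\widetilde y_k-C(x_k-v)\|\le\eps$ at each look step.
The equilibrium $v$ is the point that the readings treat as the origin, and the learner need not know it.

\begin{lemma}\label{lem:cycle}
Suppose that the cycle starting at time $t$ is $(\eps,v)$-accurate.
\begin{enumerate}
\item[(a)] For $t\le k<t+3n$, the vector $C(x_k-v-\widehat x_k)$ has norm at most $M\eps$ and does not depend on the target. In particular, $C(x_{t+2n}-v)=y^\reff+w$ with $\|w\|\le M\eps$.
\item[(b)] If another cycle follows, then $\|C(x_k-v)\|\le M\eps$ for $t+3n\le k\le t+4n$.
\end{enumerate}
\end{lemma}

By part (b), the source of readings only has to be accurate on a region of radius proportional to $\eps$, however far away the targets are.

\subsection{Refining a Local Perception Map}

We now use readings of accuracy $\eps$ to construct readings of accuracy $\eps/2$.
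Within one such stage, count time from zero, so that the key frames occur at $t_\ell=3n(\ell-1)+2n$.
If the stage began in state $\theta$, the positions would be
\[
Y_t(\theta)=CA^t\theta+\sum_{k<t}CA^{t-1-k}Bu_k.
\]

\begin{alg}[Refinement stage with parameters $\eps>0$ and $N\ge2$]\label{alg:stage}
\leavevmode
\begin{enumerate}
\item Run $N$ cycles with independent targets $y_\ell^\reff$ drawn uniformly from $\Ball(4M\eps)$.
\item Find any $\widehat\theta\in\R^n$ satisfying the linear inequalities
\begin{align}
\|Y_s(\widehat\theta)-Y_t(\widehat\theta)\|&\le L_h\,\rho(z_s,z_t), &&0\le s,t<3nN,\label{eq:lp1}\\
\|Y_{t_\ell}(\widehat\theta)-y_\ell^\reff\|&\le M\eps, &&1\le\ell\le N.\label{eq:lp2}
\end{align}
If there is no solution, set $\widehat\theta=0$.
\item Output the map $f(z)=Y_{t_\ell}(\widehat\theta)$, where $z_{t_\ell}$ is a key frame nearest to $z$ in the metric $\rho$.
\end{enumerate}
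\end{alg}

The error in the reconstructed positions is a free response $CA^td$.
By \eqref{eq:lp1}, it takes similar values at any two times with similar positions.
We want to conclude that it is nearly constant.
This follows if every small cube is visited both when a given coordinate of the error is above its median and when it is below.
Since $d$ depends on the data, this coverage must hold for all $d$ at once.

Set
\[
\kappa=\lceil84M^2L\rceil,\qquad \beta=\Big(\frac3{4\kappa}\Big)^p,\qquad
\psi(N)=p\,\kappa^p(N+1)^{n+1}e^{-\beta N/2}.
\]
Divide $\Omega=\Ball(3M\eps)$ into $\kappa^p$ cubes of side $\gamma=6M\eps/\kappa$.
A \emph{threshold set} is a subset of $\{1,\dots,N\}$ of the form $\{\ell:(CA^{t_\ell}d)_i\ge\alpha\}$, where $d\in\R^n$, $\alpha\in\R$, and $1\le i\le p$.

\begin{lemma}\label{lem:cover}
Suppose that, for a fixed $v\in\V$, all cycles in Algorithm~\ref{alg:stage} are $(\eps,v)$-accurate almost surely.
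Then with probability at least $1-\psi(N)$, for every threshold set $\Lambda$ with $|\Lambda|\ge N/2$, the points $\{C(x_{t_\ell}-v):\ell\in\Lambda\}$ meet every cube.
\end{lemma}

\begin{lemma}\label{lem:refine}
On the event of Lemma~\ref{lem:cover}, there is $v'\in\V$ with $\|C(v'-v)\|\le\frac52M\eps$ for which the following holds.
If the cycles after the stage use the readings $\widetilde y_k=f(z_k)$, then all of them are $(\eps/2,v')$-accurate, whatever their targets.
\end{lemma}

The failure probability $\psi(N)$ does not depend on $\eps$.
Halving the error therefore costs the same number of cycles at every scale.

\subsection{Learning the Global Map}

Given $\delta\in(0,1)$, let $N_j$ be the least $N\ge2$ with $\psi(N)\le\delta/(2(j+1)(j+2))$.
The first stage needs readings with some known accuracy $\eps_0>0$, and we have two choices.
\begin{itemize}
\item The \emph{supervised start} uses $\widetilde y_k=y_k^\train$ and any $\eps_0\ge\sigma_\eta$.
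\item The \emph{unsupervised start} uses $\widetilde y_k=Y_k(0)$ and any $\eps_0\ge\sigma_0\max_{k\le3nN_0}\|CA^k\|$.
\end{itemize}
The second choice is not circular, because $N_0$ does not depend on $\eps_0$.

Let the budget $T$ be a multiple of $9n$.
Write $\bar N=T/(9n)$ and $\eps_j=2^{-j}\eps_0$, and let $J\ge1$ be the least integer with $3M\eps_J\le r\bar N^{-1/p}$.

\begin{alg}[Self-calibrated perception]\label{alg:main}
\leavevmode
\begin{enumerate}
\item \emph{Calibrate.} For $j=0,\dots,J-1$, run Algorithm~\ref{alg:stage} with parameters $(\eps_j,N_j)$, and then switch to the readings given by its output. Keep the last map for Steps 2 and 3.
\item \emph{Register.} If $\chi=0$, set $\widehat b=0$. Otherwise run $\bar N$ cycles with target zero, and let $\widehat b$ be the average of $y_k^\train-C\widehat x_k$ over these $T/3$ steps.
\item \emph{Survey.} Divide $\Ball(2r)$ into $\lfloor\bar N^{1/p}\rfloor^p$ equal cubes with centers $a_i$. For each $i$, run one cycle with target $a_i-\widehat b$ and store its key frame $z^{(i)}$.
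\item Output $\widehat h(z)=a_i$, where $z^{(i)}$ is a stored key frame nearest to $z$.
\end{enumerate}
\end{alg}

\begin{thm}\label{thm:upper}
Suppose that \eqref{eq:system} and \eqref{eq:bilip} hold, that $r>0$, and that
\begin{equation}\label{eq:burnin}
T\ge\max\Big\{9n\sum_{j<J}N_j,\ \ 24\chi\,(\sigma_\eta/r)^2\log(4p/\delta)\Big\}.
\end{equation}
With either start, Algorithm~\ref{alg:main} uses one trajectory of at most $T$ steps, and with probability at least $1-\delta$,
\begin{equation}\label{eq:rate}
\err_r(\widehat h)\le5Lr\Big(\frac{9n}{T}\Big)^{1/p}+\chi\,\sigma_\eta\sqrt{\frac{6\log(4p/\delta)}{T}}.
\end{equation}
On the same event, all training states and inputs have norm at most $c_0(r+\sigma_0+\eps_0)$, where $c_0$ depends only on $(A,B,C)$.
If $\chi=0$, the algorithm with the unsupervised start uses no labels.
\end{thm}

Condition \eqref{eq:burnin} holds for all large $T$.
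Indeed, $J\le1+\max\{0,\log_2(3M\eps_0T^{1/p}/r)\}$, and we show in the appendix that, up to a universal constant,
\begin{equation}\label{eq:calibration}
\sum_{j<J}N_j\lesssim J\,(114M^2L)^p\big(np\log(2nML)+\log(2J/\delta)\big).
\end{equation}
For a fixed problem, this is $O(\log T\log\log T)$.
The constant $M$ affects this calibration time but not the bound \eqref{eq:rate}.
For unstable $A$, the unsupervised start has a large transient: $\eps_0$ is exponential in $N_0$, though independent of $T$.
The supervised start avoids this.

\section{Closed-Loop Guarantees}

We now pass from perception error to tracking cost.
Let $\mathbf K$ be a stabilizing causal linear controller acting on position measurements and references, for instance an optimal one.
Let $\pi_\star$ apply $\mathbf K$ to $h(z_k)$, and let the certainty equivalent policy $\widehat\pi$ apply it to $\widehat h(z_k)$.
Write $\tfxn$ and $\tfun$ for the closed-loop maps from measurement error to state and input, and $\|\cdot\|_\lone$ for the induced $\ell_\infty$ norm on signals.
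Let $r_\star>0$ bound $\|Cx_k\|$ under $\pi_\star$ for all times, references, and initial states, and set
\[
S_\star=\left\|\begin{bmatrix}Q^{1/2}\tfxn\\R^{1/2}\tfun\end{bmatrix}\right\|_\lone.
\]

\begin{prop}[{\citealp[Proposition 1]{dean2020}}]\label{prop:ce}
If $\err_r(\widehat h)\le\eps_h$ and $r_\star+\eps_h\|C\tfxn\|_\lone\le r$, then $c(\widehat\pi)-c(\pi_\star)\le S_\star\eps_h$.
\end{prop}

\begin{proof}
We include the short argument for completeness.
Fix $x_0$ and a reference, and let $\mathbf n_k=\widehat h(z_k)-Cx_k$ along the trajectory of $\widehat\pi$.
The states and inputs of the two policies differ by $\tfxn\mathbf n$ and $\tfun\mathbf n$.
Since $\tfxn$ is strictly causal, $\|\mathbf n_j\|\le\eps_h$ for all $j<k$ implies $\|Cx_k\|\le r$, and hence $\|\mathbf n_k\|\le\eps_h$.
By induction this holds for all $k$, and the triangle inequality gives the claim.
\end{proof}

Applying Theorem~\ref{thm:upper} with $r=2r_\star$ gives the main control guarantee.

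\begin{corollary}\label{cor:main}
Run Algorithm~\ref{alg:main} with $r=2r_\star$.
Suppose that \eqref{eq:burnin} holds and that the right side of \eqref{eq:rate} is at most $r_\star/\|C\tfxn\|_\lone$.
Then with probability at least $1-\delta$,
\[
c(\widehat\pi)-c(\pi_\star)\le S_\star\left(10Lr_\star\Big(\frac{9n}{T}\Big)^{1/p}+\chi\,\sigma_\eta\sqrt{\frac{6\log(4p/\delta)}{T}}\right).
\]
\end{corollary}

\section{Lower Bounds}

In this section, a \emph{learner} is any randomized procedure that observes $T$ pairs $(z_k,y_k^\train)$.
It may choose its inputs adaptively and without constraint, and it may reset the system to $x_0$ at any time.
An \emph{instance} is a choice of $g$, $x_0$, and a noise law satisfying our assumptions.
We take $q=p+1$, $L_h=1$, $L_g=L$, and the metric $\rho((y,s),(y',s'))=\|y-y'\|+|s-s'|$ on $\R^p\times\R$.

\subsection{Perception Error}

\begin{thm}\label{thm:lower}
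Fix any $(A,B,C)$ as in \eqref{eq:system}, any $L>1$, $r>0$, $T\ge1$, and any learner that outputs a map $\widehat h$.
\begin{enumerate}
\item[(a)] There is an instance, with exact labels, on which with probability at least $1/4$,
\[
\err_r(\widehat h)\ge\min\Big\{\frac{(L-1)r}{32\,T^{1/p}},\ \frac r2\Big\}.
\]
\item[(b)] Suppose that $\chi=1$. Choose $v\in\V$ with $\|Cv\|=1$, which is possible by observability, and let $\alpha_0=\min\{r,\sigma_0/\|v\|\}$.
There is an instance on which with probability at least $1/4$,
\[
\err_r(\widehat h)\ge\min\Big\{\frac{\sigma_\eta}{7\sqrt{pT}},\ \alpha_0\Big\}.
\]
If the learner uses no labels, the right side can be replaced by $\alpha_0$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:proofs}.
For $L\ge2$, $\sigma_0>0$, $\delta<1/4$, and large $T$, the larger of these bounds matches \eqref{eq:rate} up to a factor depending only on $n$ and $\delta$.
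Thus the dependence of Theorem~\ref{thm:upper} on $T$, $L$, $r$, and $\sigma_\eta$ is optimal for every system.

\subsection{Suboptimality of Arbitrary Policies}

Some tracking problems need no perception, so no lower bound on the cost can hold for all of them.
The following family shows that Corollary~\ref{cor:main} cannot be improved in general, even by abandoning certainty equivalence.

\begin{corollary}
Let $A=B=C=Q=R=I_p$ and $\sigma_0=r$.
Let $\mathcal R$ consist of the references with $x_0^\reff=0$, $\|x_k^\reff\|\le r$, and $\|x_{k+1}^\reff-x_k^\reff\|\le r$.
Then $u_k=x_k^\reff-h(z_k)$ defines an optimal policy $\pi_\star$, with $r_\star=r$ and $S_\star=2$.
For $L>1$ and any learner that outputs a causal policy $\pi$, there is an instance on which with probability at least $1/4$,
\[
c(\pi)-c(\pi_\star)\ge\min\Big\{\frac{(L-1)r_\star}{64\,T^{1/p}}+\frac{\sigma_\eta}{14\sqrt{pT}},\ \frac{r_\star}2\Big\}.
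\]
\end{corollary}

\begin{proof}
Under $\pi_\star$ we have $x_{k+1}=x_k^\reff$, so $c(\pi_\star)=r$ and $\|x_k\|\le r$.
A measurement error $\mathbf n$ changes $x_k$ by $-\mathbf n_{k-1}$ and $u_k$ by $\mathbf n_{k-1}-\mathbf n_k$, so $S_\star=2$.

For any policy $\pi$, let $\widehat h(z)$ be the negative of its first input when $z_0=z$.
Then $x_1=x_0-\widehat h(g(x_0))$, while $x_1^\reff$ ranges freely over $\Ball(r)$.
Therefore
\[
c(\pi)\ge\sup_{\|x_0\|\le r}\ \sup_{\|x_1^\reff\|\le r}\|x_1-x_1^\reff\|=r+\err_r(\widehat h).
\]
This shows that $\pi_\star$ is optimal.
Now apply whichever part of Theorem~\ref{thm:lower} gives the larger bound, noting that $\alpha_0=r$ and that a maximum is at least an average.
\end{proof}

\section{Conclusion and Future Work}

We have found the minimax rate for learning a perception map under known linear dynamics, and shown that certainty equivalent control achieves it.
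The shape of the map can be learned as quickly as if exact positions were available.
Label noise enters the rate only through a translation along the equilibria of the system.

Like the problem posed by \citet{dean2020}, our analysis has no process noise and treats the observation as an exact function of position.
Self-calibration relies on both features, and the optimal rates without them remain open.
We have not optimized the calibration time \eqref{eq:calibration}, and we do not know whether a large transient is unavoidable for unstable systems without labels.

\begin{thebibliography}{99}

\bibitem[Bauer et~al.(2017)]{bauer2017}
B.~Bauer, L.~Devroye, M.~Kohler, A.~Krzy\.zak, and H.~Walk.
Nonparametric estimation of a function from noiseless observations at random points.
\emph{Journal of Multivariate Analysis}, 2017.

\bibitem[Brockett and Liberzon(2000)]{brockett2000}
R.~W. Brockett and D.~Liberzon.
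Quantized feedback stabilization of linear systems.
\emph{IEEE Transactions on Automatic Control}, 45(7), 2000.

\bibitem[Dean and Recht(2020)]{dean2020}
S.~Dean and B.~Recht.
Certainty equivalent perception-based control.
arXiv:2008.12332, 2020.

\bibitem[Dean et~al.(2019)]{dean2019}
S.~Dean, N.~Matni, B.~Recht, and V.~Ye.
Robust guarantees for perception-based control.
arXiv:1907.03680, 2019.

\bibitem[Dean et~al.(2020)]{dean2020cbf}
S.~Dean, A.~J. Taylor, R.~K. Cosner, B.~Recht, and A.~D. Ames.
Guaranteeing safety of learned perception modules via measurement-robust control barrier functions.
arXiv:2010.16001, 2020.

\bibitem[Frandsen and Ge(2020)]{frandsen2020}
A.~Frandsen and R.~Ge.
Extracting latent state representations with linear dynamics from rich observations.
arXiv:2006.16128, 2020.

\bibitem[Haussler and Welzl(1987)]{haussler1987}
D.~Haussler and E.~Welzl.
$\eps$-nets and simplex range queries.
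\emph{Discrete \& Computational Geometry}, 2, 1987.

\bibitem[Leeman et~al.(2026)]{leeman2026}
A.~P. Leeman, S.~Zhan, M.~N. Zeilinger, and G.~Chou.
VISION-SLS: Safe perception-based control from learned visual representations via system level synthesis.
arXiv:2604.24894, 2026.

\bibitem[Lu and Milios(1997)]{lu1997}
F.~Lu and E.~Milios.
Globally consistent range scan alignment for environment mapping.
\emph{Autonomous Robots}, 4, 1997.

\bibitem[Mhammedi et~al.(2020)]{mhammedi2020}
Z.~Mhammedi, D.~J. Foster, M.~Simchowitz, D.~Misra, W.~Sun, A.~Krishnamurthy, A.~Rakhlin, and J.~Langford.
Learning the linear quadratic regulator from nonlinear observations.
arXiv:2010.03799, 2020.

\bibitem[Novak(1988)]{novak1988}
E.~Novak.
\emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}.
Springer, 1988.

\bibitem[Sauer(1972)]{sauer1972}
N.~Sauer.
On the density of families of sets.
\emph{Journal of Combinatorial Theory, Series A}, 13, 1972.

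\bibitem[Stone(1982)]{stone1982}
C.~J. Stone.
Optimal global rates of convergence for nonparametric regression.
\emph{Annals of Statistics}, 10(4), 1982.

\bibitem[Tsybakov(2009)]{tsybakov2009}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}.
Springer, 2009.

\end{thebibliography}

\appendix
\section{Technical Results}\label{app:proofs}

We prove the three lemmas in order, followed by the upper and lower bounds.

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
Since $Av=v$, the sequence $x_k-v$ obeys the same recursion as $x_k$ and $\widehat x_k$.
The input is zero during the look steps, so the stacked readings equal $\Ob(x_t-v)-\zeta$ for some $\zeta$ with $\|\zeta\|\le\eps$.
Hence
\begin{equation}\label{eq:cycleerror}
x_{t+k}-v-\widehat x_{t+k}=A^k\Ob^\dagger\zeta,\qquad0\le k\le3n.
\end{equation}
The vector $\zeta$ is fixed before the target is used.
Part (a) follows from \eqref{eq:M1} and $CC^\dagger=I$.
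Since $\widehat x_{t+3n}=0$ and the next $n$ inputs vanish, $x_{t+k}-v=A^k\Ob^\dagger\zeta$ for $3n\le k\le4n$.
Part (b) then follows from \eqref{eq:M1}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
For fixed $i$, the threshold sets are cut out by halfspaces from $N$ deterministic points of $\R^n$, the $i$th rows of the matrices $CA^{t_\ell}$.
Halfspaces in $\R^n$ have VC dimension $n+1$, and a class of VC dimension $D$ cuts out at most $(N+1)^D$ subsets of $N$ points \citep{sauer1972}.
The threshold sets therefore form a deterministic family with at most $p(N+1)^{n+1}$ members.

Fix a threshold set $\Lambda$ and a cube $U$.
By Lemma~\ref{lem:cycle}(a), $C(x_{t_\ell}-v)=y_\ell^\reff+w_\ell$ with $\|w_\ell\|\le M\eps$.
Condition on the history through the look steps of cycle $\ell$.
This history determines $w_\ell$ and the positions of all earlier key frames, and it is independent of $y_\ell^\reff$.
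Since $U-w_\ell\subseteq\Ball(4M\eps)$, the conditional probability that $y_\ell^\reff+w_\ell\in U$ is
\[
\Big(\frac{\gamma}{8M\eps}\Big)^p=\beta.
\]
So all indices in $\Lambda$ miss $U$ with probability $(1-\beta)^{|\Lambda|}$, which is at most $e^{-\beta N/2}$ when $|\Lambda|\ge N/2$.
A union bound over $\Lambda$ and the $\kappa^p$ cubes completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
With time counted from the start of the stage, let $\theta=x_0-v$ and $y_t=C(x_t-v)$.
Then $y_t=Y_t(\theta)$ and $z_t=g(y_t+Cv)$.
The vector $\theta$ satisfies \eqref{eq:lp1} by \eqref{eq:bilip}, and \eqref{eq:lp2} by Lemma~\ref{lem:cycle}(a).
The constraints are thus feasible, and $\widehat\theta$ satisfies them.
Define
\[
d=\widehat\theta-\theta,\qquad \widehat y_t=Y_t(\widehat\theta),\qquad e_t=\widehat y_t-y_t=CA^td.
\]
By \eqref{eq:lp2} we have $\|e_{t_\ell}\|\le2M\eps$.
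By \eqref{eq:lp1} and \eqref{eq:bilip}, for all times $s,t$ in the stage,
\begin{equation}\label{eq:loop}
\|e_s-e_t\|\le L_h\rho(z_s,z_t)+\|y_s-y_t\|\le2L\|y_s-y_t\|.
\end{equation}
We will also use the following consequence of the choice of $\kappa$:
\begin{equation}\label{eq:gamma}
7ML\gamma=42M^2L\eps/\kappa\le\eps/2.
\end{equation}

\emph{The error is nearly constant.}
Let $\mu_i$ be a median of $(e_{t_1})_i,\dots,(e_{t_N})_i$, so that $\|\mu\|\le2M\eps$.
The sets $\{\ell:(e_{t_\ell})_i\ge\mu_i\}$ and $\{\ell:(e_{t_\ell})_i\le\mu_i\}$ each have at least $N/2$ elements.
They are the threshold sets given by $(d,\mu_i)$ and $(-d,-\mu_i)$.
Let $t$ be any time in the stage with $y_t\in\Omega$.
By Lemma~\ref{lem:cover}, a cube containing $y_t$ also contains positions $y_s$ and $y_{s'}$ of key frames with $(e_s)_i\ge\mu_i\ge(e_{s'})_i$.
Applying \eqref{eq:loop} to $(s,t)$ and to $(s',t)$ gives $|(e_t)_i-\mu_i|\le2L\gamma$.
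Therefore
\begin{equation}\label{eq:median}
\|e_t-\mu\|\le2L\gamma\qquad\text{whenever }y_t\in\Omega.
\end{equation}

\emph{The constant is nearly the position of an equilibrium.}
Since $N\ge2$, the times $3n,\dots,4n$ lie in the stage.
At these times $y_t\in\Omega$, by Lemma~\ref{lem:cycle}(b) for the first cycle.
Combining \eqref{eq:median} with \eqref{eq:M2}, applied to $A^{3n}d$ and $\mu$, gives $\xi\in\V$ with
\begin{equation}\label{eq:xi}
\|\mu+C\xi\|\le2ML\gamma.
\end{equation}
Set $v'=v+\xi$. By \eqref{eq:gamma}, $\|C\xi\|\le2M\eps+\eps/7\le\frac52M\eps$.

\emph{The new map is accurate on $\Omega$.}
Let $x$ be any state with $y=C(x-v)\in\Omega$, and let $z=g(Cx)$.
Some key frame $z_s$ has $y_s$ in the same cube as $y$, so $\rho(z,z_s)\le L_g\gamma$.
The nearest key frame $z_{s'}$ is at least as close to $z$, so $\rho(z_s,z_{s'})\le2L_g\gamma$.
Since $f(z)=\widehat y_{s'}$, inequalities \eqref{eq:lp1} and \eqref{eq:median} give
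\[
\|f(z)-y-\mu\|\le\|\widehat y_{s'}-\widehat y_s\|+\|e_s-\mu\|+\|y_s-y\|\le2L\gamma+2L\gamma+\gamma\le5L\gamma.
\]
Now $C(x-v')=y-C\xi$. By \eqref{eq:xi} and \eqref{eq:gamma},
\begin{equation}\label{eq:newmap}
\|f(g(Cx))-C(x-v')\|\le7ML\gamma\le\eps/2\qquad\text{whenever }C(x-v)\in\Omega.
\end{equation}

\emph{All later look steps stay in $\Omega$.}
By Lemma~\ref{lem:cycle}(b) for the last cycle of the stage, the next look steps satisfy $\|C(x_k-v)\|\le M\eps$.
By \eqref{eq:newmap}, the first cycle after the stage is $(\eps/2,v')$-accurate.
If any cycle is $(\eps/2,v')$-accurate, then Lemma~\ref{lem:cycle}(b) shows that the following look steps satisfy
\[
\|C(x_k-v)\|\le\|C(x_k-v')\|+\|C\xi\|\le\tfrac12M\eps+\tfrac52M\eps=3M\eps.
\]
So \eqref{eq:newmap} applies again, and the lemma follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:burnin}, each of the three phases uses at most $\bar N$ cycles, so the trajectory has at most $9n\bar N=T$ steps.
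Labels appear only in the supervised start and, when $\chi=1$, in Step 2.

\emph{Calibration.}
With either start, every cycle of stage $0$ is $(\eps_0,v_0)$-accurate with $v_0=0$.
For the unsupervised start, this is because $Cx_k-Y_k(0)=CA^kx_0$.
Apply Lemmas~\ref{lem:cover} and~\ref{lem:refine} to each stage in turn, conditionally on a past in which the earlier stages succeeded.
The total failure probability is at most
\[
\sum_{j\ge0}\frac{\delta}{2(j+1)(j+2)}=\frac\delta2.
\]
Outside this failure event, there are $v_1,\dots,v_J\in\V$ such that the cycles of stage $j$ are $(\eps_j,v_j)$-accurate and all cycles in Steps 2 and 3 are $(\eps_J,v_J)$-accurate.
Moreover, $\|Cv_j\|\le\frac52M\sum_{i\ge0}\eps_i=5M\eps_0$.

\emph{Registration.}
Let $\Delta=Cv_J-\widehat b$, and let $\nu$ be the second term on the right of \eqref{eq:rate}.
If $\chi=0$, then $v_J=0$ and $\Delta=0$.
If $\chi=1$, then during Step 2,
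\[
y_k^\train-C\widehat x_k=Cv_J+\eta_k+C(x_k-v_J-\widehat x_k),
\]
and the last term has norm at most $M\eps_J$ by Lemma~\ref{lem:cycle}(a).
Step 2 occupies a deterministic set of $T/3$ times.
By Hoeffding's inequality and a union bound over coordinates, the average of $\eta_k$ over these times has norm greater than $\nu$ with probability at most $2p\exp(-T\nu^2/(6\sigma_\eta^2))=\delta/2$.
In both cases, with overall probability at least $1-\delta$,
\begin{equation}\label{eq:Delta}
\|\Delta\|\le M\eps_J+\nu\le r/3+r/2\le r,
\end{equation}
where we used the definition of $J$ and \eqref{eq:burnin}.

\emph{Survey.}
By Lemma~\ref{lem:cycle}(a), $z^{(i)}=g(\bar a_i)$, where $\bar a_i=a_i+\Delta+w_i$ and $\|w_i\|\le M\eps_J$.
Let $y\in\Ball(r)$.
By \eqref{eq:Delta}, $y-\Delta\in\Ball(2r)$, so some center $a_i$ satisfies
\[
\|y-\Delta-a_i\|\le\frac{2r}{\lfloor\bar N^{1/p}\rfloor}\le4r\bar N^{-1/p}.
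\]
If $z^{(i')}$ is the key frame selected for $g(y)$, then by \eqref{eq:bilip},
\[
\|y-\bar a_{i'}\|\le L_h\rho(g(y),z^{(i')})\le L_h\rho(g(y),z^{(i)})\le L\big(4r\bar N^{-1/p}+M\eps_J\big).
\]
Since $\|\bar a_{i'}-a_{i'}\|\le2M\eps_J+\nu$, we conclude that
\[
\|\widehat h(g(y))-y\|\le4Lr\bar N^{-1/p}+3LM\eps_J+\nu\le5Lr\bar N^{-1/p}+\nu.
\]
This is \eqref{eq:rate}.

\emph{Boundedness.}
For $v\in\V$ we have $\Ob v=[Cv;\dots;Cv]$, so $\|v_j\|\le5M\|\Ob^\dagger\|\eps_0$.
By \eqref{eq:cycleerror}, every cycle starts either at $x_0$ or at a point $v_j+A^{3n}\Ob^\dagger\zeta$ with $\|\zeta\|\le\eps_0$.
By \eqref{eq:Delta}, every target has norm at most $3r+5M\eps_0$.
The states and inputs of a cycle are fixed linear functions of its starting state, its equilibrium $v_j$, its reading errors, and its target.
They are therefore bounded by $c_0(r+\sigma_0+\eps_0)$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:calibration}]
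Apply $\log x\le ax+\log(1/a)$ with $x=N+1$ and $a=\beta/(8(n+1))$ to get
\[
(n+1)\log(N+1)\le\frac{\beta N}4+(n+1)\log\frac{8(n+1)}\beta.
\]
The inequality defining $N_j$ therefore holds as soon as
\[
N\ge\frac4\beta\Big((n+1)\log\frac{8(n+1)}\beta+\log\frac{2p\kappa^p(j+1)(j+2)}\delta\Big).
\]
Since $\kappa\le85M^2L$, we have $\kappa^p\le\beta^{-1}\le(114M^2L)^p$.
Summing over $j<J$ gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Take $x_0=0$ and $\eta_k=0$, and set
\[
\lambda=\frac{L-1}2,\qquad H=\lceil(4T)^{1/p}\rceil\le8T^{1/p},\qquad\omega=\min\Big\{\frac r{2H},\frac r{2\lambda}\Big\}.
\]
Then $\lambda\omega$ is at least the claimed bound.
Divide $\Ball(r/2)$ into $H^p$ cubes of side $r/H$, and let $\mathbf 1\in\R^p$ be the vector of ones.
For each center $a$ and each sign, define
\[
a_\pm=a\mp\lambda\omega\mathbf 1,\qquad
\tau_\pm(y)=\lambda\big(\omega-\|y-a_\pm\|\big)_+,\qquad
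g_{a,\pm}(y)=\big(y\pm\tau_\pm(y)\mathbf 1,\ \tau_\pm(y)\big).
\]
The function $\tau_\pm$ is $\lambda$-Lipschitz, so $g_{a,\pm}$ is Lipschitz with constant $1+2\lambda=L$.
Its left inverse $(y,s)\mapsto y\mp s\mathbf 1$ is $1$-Lipschitz with respect to $\rho$.
Thus \eqref{eq:bilip} holds.
The points $a_+$ and $a_-$ lie in $\Ball(r)$ and are $2\lambda\omega$ apart, yet
\[
g_{a,+}(a_+)=g_{a,-}(a_-)=(a,\lambda\omega).
\]

The map $g_{a,\pm}$ agrees with $g_0(y)=(y,0)$ outside the open cube $U_{a,\pm}=\{y:\|y-a_\pm\|<\omega\}$.
For a fixed sign, these cubes are disjoint.
Run the learner on $g_0$.
Each of its $T$ observed positions lies in $U_{a,+}\cup U_{a,-}$ for at most two centers $a$.
Since $H^p\ge4T$, there is a center $a$ for which, with probability at least $1/2$, no observed position lies in this union.

Use the same internal randomness to run the learner on $g_{a,+}$ and $g_{a,-}$.
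On the event just described, induction over time shows that all three runs coincide, so they output the same $\widehat h$.
The prediction $\widehat h(a,\lambda\omega)$ is at distance at least $\lambda\omega$ from $a_+$ or from $a_-$.
For one of the two signs, therefore, $\err_r(\widehat h)\ge\lambda\omega$ with probability at least $1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
For $0<\alpha\le\alpha_0$, consider the two instances
\[
x_0=\pm\alpha v,\qquad g_\pm(y)=(y\mp\alpha Cv,\ 0).
\]
Let $\bar x_k$ be the response from the zero state to the inputs applied since the last reset.
Because $Av=v$, we have
\[
x_k=\bar x_k\pm\alpha v,\qquad z_k=(C\bar x_k,0),\qquad y_k^\train-C\bar x_k=\eta_k\pm\alpha Cv.
\]
In both instances, $\widehat h$ is therefore the same function of the learner's internal randomness and of the $T$ vectors $\eta_k\pm\alpha Cv$.
Let $P_\pm$ be the law of the prediction $\widehat h(0,0)$.

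The observation $(0,0)$ corresponds to the position $\pm\alpha Cv\in\Ball(r)$.
Let $E$ be the set of points at distance at least $\alpha$ from $\alpha Cv$.
Points outside $E$ are at distance at least $\alpha$ from $-\alpha Cv$, and
\[
P_+(E)+P_-(E^c)\ge1-\mathrm{TV}(P_+,P_-).
\]
So if $\mathrm{TV}(P_+,P_-)\le1/2$, one of the instances has $\err_r(\widehat h)\ge\alpha$ with probability at least $1/4$.
If the learner uses no labels, then $P_+=P_-$ and we may take $\alpha=\alpha_0$.

Otherwise, take $\alpha=\min\{\sigma_\eta/(7\sqrt{pT}),\alpha_0\}$; there is nothing to prove if this is zero.
Let the noise entries be independent with density
\[
\varphi(u)=\frac{15}{16\sigma_\eta}\Big(1-\frac{u^2}{\sigma_\eta^2}\Big)_+^2,
\]
which has mean zero and support $[-\sigma_\eta,\sigma_\eta]$.
The function $\sqrt\varphi$ is absolutely continuous, and $\int((\sqrt\varphi)')^2=5/(2\sigma_\eta^2)$.
For $|b|\le\alpha$, the Cauchy--Schwarz inequality then gives
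\[
\int\Big(\sqrt{\varphi(u+b)}-\sqrt{\varphi(u-b)}\Big)^2du\le(2b)^2\frac5{2\sigma_\eta^2}\le\frac{10\alpha^2}{\sigma_\eta^2}.
\]
This squared Hellinger distance is subadditive over products.
For the $pT$ observed coordinates, it is at most $10pT\alpha^2/\sigma_\eta^2\le10/49<1/4$.
Total variation is at most the Hellinger distance and does not increase under processing, so $\mathrm{TV}(P_+,P_-)\le1/2$.
\end{proof}

\end{document}
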